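# Incremental stability in $p\neq2$: the sharp order of the number of lightly damped modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and $p_*=\min\{p,\,p/(p-1)\}$. We prove that a real linear system with $n$ states that is weakly infinitesimally contracting (WIC) in a weighted $p$-norm has at most $C_p\,n\,\zeta^{1/p_*}$ oscillatory modes of damping ratio at most $\zeta$. Nothing is assumed about the frequencies or the Jordan structure. One circulant matrix in each dimension attains this order for all $\zeta$, up to rounding. Hence the eigenvalue cone in dimension $n$ misses the imaginary axis by an angle of order $n^{-p_*}$, and the least possible damping ratio of the $k$-th mode has order $(k/n)^{p_*}$. Realizing $k$ oscillators of damping ratio $\zeta$ exactly inside a contracting system takes on the order of $k\zeta^{-1/p_*}$ states. All constants depend only on $p$.

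## I. Introduction

A model that contracts by construction can represent only some of the stable systems. In weighted $2$-norms every marginally stable linear system is available. In other $p$-norms oscillation is restricted, so a designer needs to know how many lightly damped modes fit into a model of a given size.

**Eigenvalue cones.** Kuang and Lin [1] proved that a diagonalizable planar system is WIC in a weighted $1$- or $\infty$-norm exactly when its eigenvalues lie within $45^\circ$ of the negative real axis. They asked what happens in higher dimensions and for other $p$. They attributed the scarcity of non-Euclidean contractions to the finiteness of the isometry group. This rigidity [5] and its consequences for nonexpansive dynamics [6] are qualitative: they do not say how much damping is forced.

**From one mode to many.** For Markov generators, Dmitriev and Dynkin [3] found the sharp cone for a single eigenvalue. Baumann and Linnhoff-Popien [4] recently bounded the angles of several eigenvalues jointly, and their result covers $p\in\{1,\infty\}$ (Section III-D). For intermediate $p$ a contracting matrix need not be diagonally dominant, and the reduction to Markov generators is lost. The answer also turns out to have a different exponent.

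**Tools.** Our upper bound uses a change of density in the tradition of Lewis [8] and Johnson and Jones [9]. It also uses a quantitative form of the idea that an isometry on a subspace of $L^p$ extends to nonlinear functions of that subspace [10]. Both are proved here in the form needed. The central step shows that a precise oscillation prevents a disturbance from returning to the coordinate where it entered.

**Contributions.** For $1<p<\infty$, $p\ne2$, we prove the following, with constants depending only on $p$.

1. **Counting theorem (Theorem 1).** An $n$-dimensional system that is WIC in a weighted $p$-norm has $O(n\zeta^{1/p_*})$ modes of damping ratio at most $\zeta$.
2. **Matching construction (Theorem 2).** This order is attained. In particular, the cone asked for in [1] is determined up to a constant factor in its angle with the imaginary axis.
3. **Cost of realization (Corollary 2).** The least dimension of a contracting system that contains a given diagonalizable Hurwitz system is determined up to a logarithm. If all modes have the same damping ratio, it is determined up to a constant.

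*Notation.* The imaginary unit is $\mathrm i$, and $|\cdot|$ is the Euclidean norm. We write $\phi(s)=|s|^{p-2}s$ and apply $\phi$ entrywise. Positive constants $c,C$ depend only on $p$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Background

**Definition 1.** A real $n\times n$ matrix $A$ is *WIC* if its matrix measure satisfies $\mu_p(A)\le0$. It is *weighted WIC* if $WAW^{-1}$ is WIC for some real invertible $W$. A $C^1$ vector field is weighted WIC if one $W$ works for all its Jacobians.

For $1<p<\infty$, the condition $\mu_p(A)\le0$ is equivalent to $\|e^{tA}\|_p\le1$ for all $t\ge0$. It is also equivalent to $\phi(x)^\top Ax\le0$ for all $x$ [2].

**Definition 2.** A *mode* of $A$ is an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$, counted with algebraic multiplicity. Its *damping ratio* is $-\operatorname{Re}\lambda/|\lambda|$. We write $N_A(\zeta)$ for the number of modes with damping ratio at most $\zeta$.

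Similarity removes the weight, and transposition exchanges $p$ with $p/(p-1)$. Neither changes the spectrum. **In the lemmas and their proofs we therefore take $1<p<2$.**

We need contraction for matrix-valued states. For a real or complex matrix $X$ with rows $X_1,\dots,X_n$, put $\|X\|^p=\sum_i|X_i|^p$. Inner products of complex rows are those of the underlying real space.

**Lemma 1 (Marcinkiewicz–Zygmund extension).** If $A$ is WIC, then $\|e^{tA}X\|\le\|X\|$ for $t\ge0$, and
$$\sum_i|X_i|^{p-2}\langle X_i,(AX)_i\rangle\le0.\tag{1}$$
Zero rows contribute zero. Solutions of $\dot X=AX+F$ satisfy
$$\frac d{dt}\|X\|^p\le p\sum_i|X_i|^{p-2}\langle X_i,F_i\rangle.\tag{2}$$

*Proof.* Regard $X$ as a real matrix. For a standard Gaussian vector $\mathbf g$, the expectation $\mathbb E\|X\mathbf g\|_p^p$ is a fixed multiple of $\|X\|^p$. This gives contraction. Differentiation gives (1) and then (2). ∎

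## III. Counting Modes

In Lemmas 2–5 and Proposition 1, $A$ is WIC. We will assign each coordinate a nondecreasing function $R_i(\omega)\le1$. A band of $k$ modes near frequency $\omega$ forces a sum of the values $R_i(\omega)$ to be at least $ck$. Light damping forces these same functions to grow linearly up to frequency $\omega\zeta^{-1/p}$. Since they are bounded by one, many coordinates are needed.

### A. Adapted Euclidean weights

**Lemma 2 (Change of density).** For every $\theta>0$ there is a positive diagonal matrix $\Pi$ with
$$\Pi A+A^\top\Pi\preceq4\theta\Pi.\tag{3}$$
Suppose also that $V\subset\mathbb C^n$ is an invariant subspace of dimension $k\ge1$ on which all eigenvalues have real part at least $-\theta$. Then we can take $\Pi=\operatorname{diag}(\sigma_i^{p-2})$ with
$$\sum_i\sigma_i^p\le3k,\qquad |Z_i|\le\sigma_i,$$
where $Z$ is any basis matrix of $V$ satisfying $Z^*\Pi Z=I$.

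*Proof.* We prove the second assertion first. Choose $0<\delta\le1/n$ with $\delta|\operatorname{tr}A|\le\theta$. Consider the vectors $\rho$ with $\rho_i\ge\delta$ and $\sum_i\rho_i=2k+n\delta$. For each one, put
$$\sigma_i=\rho_i^{1/p},\qquad \Pi=\operatorname{diag}(\sigma_i^{p-2}),\qquad \hat A=\Pi^{1/2}A\Pi^{-1/2}.$$
Let $P$ be the orthogonal projection onto $\Pi^{1/2}V$. Let $\lambda_+$ be the largest eigenvalue of $(\hat A+\hat A^\top)/2$, and let $\Sigma$ range over the real positive semidefinite matrices of trace $k$ supported on its eigenspace.

The correspondence $\rho\mapsto\{\operatorname{diag}(P+\Sigma+\delta I)\}$ has closed graph and nonempty convex values in the same simplex. By Kakutani's theorem it has a fixed point. There the matrix $X=\Pi^{-1/2}(P+\Sigma+\delta I)^{1/2}$ has $|X_i|=\sigma_i$, so (1) gives
$$0\ge\operatorname{Re}\operatorname{tr}\hat A(P+\Sigma+\delta I)\ge-\theta k+k\lambda_+-\theta.$$
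Thus $\lambda_+\le2\theta$, which is (3). Also $\sigma_i^{p-2}|Z_i|^2=P_{ii}\le\sigma_i^p$.

For the first assertion, repeat the argument with $P$ omitted, $k=1$, and $\sum_i\rho_i=1+n\delta$. ∎

Let $a_i(t)=(e^{tA})_{ii}$. By (3), $e^{-2\theta t}a_i(t)$ is a diagonal entry of a Euclidean contraction semigroup. Its even extension is therefore positive definite, by the Sz.-Nagy dilation theorem. Letting $\theta\to0$ and applying Bochner's theorem, we obtain probability measures $m_i$ with $a_i(t)=\int\cos(\nu t)\,dm_i(\nu)$. Hence
$$R_i(\omega):=\omega\,[(\omega I-A)^{-1}]_{ii}=\int\frac{\omega^2}{\omega^2+\nu^2}\,dm_i(\nu)$$
is nondecreasing in $\omega>0$ and takes values in $(0,1]$.

We also use a version with a finite horizon:
$$S_i(T)=\int_0^\infty a_i(t)\,b(t/T)\,dt,\qquad b(t)=(1-t)_+^4.$$
For a Markov chain started at $i$, this is a smoothed expected time spent at $i$ before time $T$. The next lemma shows that if $S_i$ grows between $T/2$ and $T$, then some input at coordinate $i$ ends with sign opposite to its own response.

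**Lemma 3 (Probe).** We have $S_i(T)\asymp TR_i(1/T)$. For $0<r<1$, define
$$\psi(\tau)=(1-r/2)\,b(\tau)-b(2\tau),\qquad f(t)=\psi(1-t/T)\quad(0\le t\le T).$$
With $t=T(1-\tau)$, put
$$s_i(\tau)=\frac{f(t)}{S_i(T)}\int_0^ta_i(t')f(t-t')\,dt'.$$
Then $|s_i|\le C$ on $[0,1]$. If $S_i(T/2)\le(1-r)S_i(T)$, then $s_i\le-r^2/16$ on $[0,c_1r]$, where $c_1>0$ is absolute.

*Proof.* If $g\in C^2[0,\infty)$ vanishes beyond $1$, then
$$\int_0^\infty g(t)\cos(\nu t)\,dt=\nu^{-2}\int_0^1g''(t)(1-\cos\nu t)\,dt.$$
For $g=b$ this is comparable to $(1+\nu^2)^{-1}$, which proves the first claim. For general $g$ it gives
$$\Big|\int_0^\infty a_i(t)g(t/T)\,dt\Big|\le C\|g''\|_\infty S_i(T).$$
Now $s_i=\psi\,o_i$, where $o_i(\tau)=S_i(T)^{-1}\int_0^\infty a_i(t')\psi(\tau+t'/T)\,dt'$. Since $\psi$ is bounded in $C^3$, both factors are bounded and Lipschitz with absolute constants. Finally $\psi(0)=-r/2$, and the hypothesis gives $o_i(0)\ge r/2$. ∎

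### B. A clock and a pulse

Throughout this subsection, assume that $A$ has $k\ge1$ eigenvalues satisfying
$$|\lambda-\mathrm i|\le\epsilon_0,\qquad \operatorname{Re}\lambda\ge-\theta,\qquad\text{where }0<\theta\le\epsilon_0.\tag{4}$$
The constant $\epsilon_0\le1/6$ is fixed in the next proof. Apply Lemma 2 to an invariant subspace with these eigenvalues. Write $\rho_i=\sigma_i^p$ and $\rho(J)=\sum_{i\in J}\rho_i$.

**Lemma 4 (Clock).** There are a solution $X(t)=e^{tA}X(0)\in\mathbb C^{n\times k}$, a set $J$ with $\rho(J)\ge ck$, and a constant $T_0=T_0(p)>0$ such that:

1. $\|X(0)\|^p\le Ck$, and $\|X(0)\|^p-\|X(t)\|^p\le C\theta tk$ for $t\ge0$.
2. $|X_i|,|\dot X_i|,|\ddot X_i|\le C\sigma_i$ on $[0,1]$ for all $i$.
3. For $i\in J$ and $t\le T_0$, the real Gram matrix of $X_i(t)/\sigma_i$ and $\dot X_i(t)/\sigma_i$ has eigenvalues in $[c,C]$.
4. $\rho_i\le CR_i(1)$ for $i\in J$.

*Proof.* Write $AZ=ZB$. Then $B+B^*\preceq4\theta I$. For every $k\times k$ matrix $L$,
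$$\tfrac13k^{1/p}|\det L|^{1/k}\le\|ZL\|\le(3k)^{1/p}\|L\|_2.\tag{5}$$
The upper bound follows from $|Z_i|\le\sigma_i$. For the lower bound, choose a unitary $O$ with $LO\succeq0$ and use
$$k|\det L|^{1/k}\le\operatorname{tr}(Z^*\Pi ZLO)\le\sum_i\sigma_i^{p-1}|Z_iL|\le(3k)^{1-1/p}\|ZL\|.$$

Put $Q=((1+2\theta+\mathrm i)I-B)^{-1}$. Then $\|Q\|_2\le1$, and the eigenvalues of $Q$ are within $3\epsilon_0$ of $1$. Thus $\|I-Q\|_F^2\le2k-2\operatorname{Re}\operatorname{tr}Q\le6\epsilon_0k$. Since $(B-\mathrm iI)Q=(1+2\theta)Q-I$,
$$\|BQ\|_2\le C,\qquad\|(B-\mathrm iI)Q\|_F^2\le C\epsilon_0k.$$

By (5), the function $e^{2\theta t}\|Ze^{tB}Q^2\|$ is at least $ce^{\theta t}k^{1/p}$, and its value at zero is at most $(3k)^{1/p}$. It therefore has a minimizer $t_0\ge0$, and $\theta t_0\le C$. Set
$$L=e^{t_0B}Q^2,\qquad X(t)=Ze^{tB}L.$$
Then $|\det L|^{1/k}\ge c$ and $\|B^jL\|_2\le C$ for $j=0,1,2$. This proves item 2. Minimality gives $\|X(t)\|\ge e^{-2\theta t}\|X(0)\|$, which proves item 1.

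Next, with constants independent of $\epsilon_0$,
$$\sum_i\rho_i\frac{|X_i(0)|^2}{\sigma_i^2}=\|L\|_F^2\ge ck,\qquad
\sum_i\rho_i\frac{|\dot X_i(0)-\mathrm iX_i(0)|^2}{\sigma_i^2}\le C\epsilon_0k.$$
By item 2 and $\sum_i\rho_i\le3k$, we have $|X_i(0)|\ge c\sigma_i$ on a set of mass at least $ck$. Fix $\epsilon_0$ so small that $|\dot X_i(0)-\mathrm iX_i(0)|\le|X_i(0)|/2$ on at least half of that mass, and call the resulting set $J$. The real vectors $X_i(0)$ and $\mathrm iX_i(0)$ are orthogonal and of equal length. So item 3 holds at $t=0$, and by item 2 it holds on a fixed interval.

Finally, let $v=(I-\hat A^\top)^{-1}e_i$. Then $R_i(1)=v^\top(I-\hat A^\top)v\ge(1-2\theta)|v|^2$. The $i$-th row of $\Pi^{1/2}X(0)$ is $v^\top\Pi^{1/2}Z(I-B)L$. Hence $\sigma_i^{p-2}|X_i(0)|^2\le CR_i(1)$, which gives item 4. ∎

The weight $|X_i|^{p-2}$ in (2) is large where a solution is small. To exploit this, we construct an approximate solution with a zero of high order.

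The functions $v(v^2+j)^{p/2-1}$, $j=1,2,\dots$, are real analytic. They are linearly independent because their complex singularities differ. We can therefore choose a nonzero finite combination
$$G(v)=\sum_jd_j\,v(v^2+j)^{p/2-1},\qquad\sum_jd_j=0,$$
that vanishes at zero to at least any prescribed order. At infinity $G(v)=O(|v|^{p-3})$. Fix such a $G$, depending only on $p$, so that $U=\phi^{-1}(G)$ satisfies
$$|U(v)|\le\frac C{1+|v|},\qquad |U(v)|\asymp|v|^\alpha\ \ (|v|\le v_0),\qquad \beta:=\alpha(2-p)\ge5.\tag{6}$$

Regard $X(t)$ as a real matrix, and let $x(t)=X(t)\mathbf g$ with $\mathbf g$ standard Gaussian. For $0<h\le1$, define
$$u_i(t)=h|X_i(t)|\;U\!\left(\frac{x_i(t)}{h|X_i(t)|}\right),\qquad\tilde u(t)=e^{tA}u(0),$$
with $u_i(t)=0$ if $X_i(t)=0$. Put $M=h^{p+1}k$ and $\Delta=\theta h^{-p}$.

**Lemma 5 (Pulse).** For $0\le t\le h$,
$$\mathbb E\|u(t)\|^p\le CM,\qquad\mathbb E\|\tilde u(t)-u(t)\|^p\le C\Delta^{p/4}M.$$

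*Proof.* The argument of $U$ has law $N(0,h^{-2})$, whose density is at most $h$. Thus $\mathbb E\|u(t)\|^p$ is a fixed multiple of $\|X(t)\|^p$, and by (6) the multiple is at most $Ch^{p+1}$. Consequently
$$\max\{\mathbb E\|u(t)\|^p,\ \mathbb E\|\tilde u(t)\|^p\}\le\mathbb E\|u(0)\|^p\le CM.\tag{7}$$

Consider the solutions $W^j=(x,\sqrt j\,hX)$, and put $z_i^j=x_i|W_i^j|^{p-2}$. By construction, $\sum_jd_jz^j=\phi(u)$. For real $s$, add $s\tilde u$ to the first column of $W^j$ and apply Lemma 1. Bound the result below at time $t$ by convexity, and above at time $0$ by concavity of $y\mapsto y^{p/2}$. This gives
$$ps\big(\langle z^j(t),\tilde u(t)\rangle-\langle z^j(0),u(0)\rangle\big)
\le\|W^j(0)\|^p-\|W^j(t)\|^p+s^2\sum_i|W_i^j(0)|^{p-2}u_i(0)^2.$$

The expectation $\mathbb E\|W^j(t)\|^p$ is a fixed bounded multiple of $\|X(t)\|^p$. So the difference of norms has expectation at most $C\theta hk=C\Delta M$. The last sum has expectation at most $CM$, because $|W_i^j|\ge h|X_i|$ and $U\in L^2$. Taking $s=\pm\sqrt\Delta$ and summing over $j$ with coefficients $d_j$, we obtain
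$$\mathbb E\langle\phi(u(t)),\tilde u(t)\rangle\ge\mathbb E\|u(0)\|^p-C\sqrt\Delta\,M.$$

Taylor's formula gives
$$|a|^p-p\phi(b)a+(p-1)|b|^p\ge c(a-b)^2(|a|+|b|)^{p-2}.$$
Together with (7), this yields
$$\mathbb E\sum_i(\tilde u_i-u_i)^2(|\tilde u_i|+|u_i|)^{p-2}\le C\sqrt\Delta\,M.$$
Hölder's inequality and (7) complete the proof. ∎

**Proposition 1 (No early returns).** There are constants $K,r_0,T_0>0$, depending only on $p$, with the following property. If $0<T\le T_0$, $0<r\le r_0$, and $\theta\le r^KT^p$, then
$$\rho\{i\in J:\ S_i(T/2)<(1-r)S_i(T)\}<rk.$$

*Proof.* Suppose that this set, $J_b$, has mass at least $rk$. We probe the coordinates at which the pulse is about to vanish, and obtain incompatible bounds on the change in norm.

Take $K=16\alpha+40$, $\varepsilon=r^{2\alpha}$, and $h=C_0T$. Here $C_0\ge1$ is a large constant, then $T_0\le1/C_0$ is chosen small, and finally $r_0$ is chosen small. Note that $\theta\le\Delta\le r^K$. Throughout, $t=T(1-\tau)$.

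*Step 1: selecting coordinates.* Let $\mathcal I$ be the random set of $i\in J_b$ for which
$$0\le x_i(T)\le r^2T\sigma_i,\qquad \sigma_i\le-\dot x_i(t)\le4\sigma_i\quad(0\le t\le T).$$
By item 3 of Lemma 4, the pair $(x_i(T),\dot x_i(T))/\sigma_i$ has density bounded below on $[0,1]\times[-3,-2]$. Conditional on any value in that rectangle, $\ddot x_i(t)$ has mean and standard deviation $O(\sigma_i)$. For small $T_0$, Markov's inequality gives $\int_0^T|\ddot x_i|\le\sigma_i$ with conditional probability at least $1/2$. Therefore $\mathbb P(i\in\mathcal I)\ge cr^2T$, and
$$w:=\mathbb E\rho(\mathcal I)\ge cr^3hk.$$
For $i\in\mathcal I$ we have $\tau T\sigma_i\le x_i(t)\le(r^2+4\tau)T\sigma_i$. If $C_0$ is large, the argument of $U$ stays in $[0,v_0]$, so
$$c\tau^\alpha\le\frac{|u_i(t)|}{h\sigma_i}\le C(r^2+\tau)^\alpha.\tag{8}$$

*Step 2: applying the probe.* Let $D$ be diagonal, with $D_{ii}^2=(\varepsilon h\sigma_i)^2/(TS_i(T))$ for $i\in\mathcal I$ and zero otherwise. With $f$ from Lemma 3, solve the $n\times n$ matrix equation
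$$\dot y=Ay+f(t)D,\qquad y(0)=0.$$
Each input occupies its own column. Hence, for $i\in\mathcal I$,
$$\langle y_i,fD_i\rangle=(\varepsilon h\sigma_i)^2s_i(\tau)/T.\tag{9}$$
By (3), (9), and Grönwall's inequality,
$$\sum_i\sigma_i^{p-2}|y_i(t)|^2\le C(\varepsilon h)^2\rho(\mathcal I).\tag{10}$$

Put $Y=(\tilde u,\varepsilon hX,y)$ and $\chi_i=(|Y_i|/(h\sigma_i))^{p-2}$. Define a probability measure $\mathbb Q$ on triples $(\mathbf g,i,\tau)$ by
$$\mathbb Q[F]=w^{-1}\,\mathbb E\sum_{i\in\mathcal I}\rho_i\int_0^1F\,d\tau.$$
Then (2) and (9) give
$$\mathbb E\|Y(T)\|^p-\mathbb E\|Y(0)\|^p\le p\,\varepsilon^2h^pw\;\mathbb Q[\chi s].\tag{11}$$

*Step 3: the right side is negative.* Call a triple *accurate* if $|\tilde u_i-u_i|\le\varepsilon h\sigma_i$. By Lemma 5,
$$\mathbb Q(\text{not accurate})\le\frac{C\Delta^{p/4}M}{(\varepsilon h)^pw}\le r^5.$$
By (10), for a suitable constant $C_1$, we have $|y_i|\le C_1\varepsilon h\sigma_i$ with conditional probability at least $1/2$ given $\tau$. There are four kinds of triples.

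- Accurate triples with $\tau\le r^2$ and $|y_i|\le C_1\varepsilon h\sigma_i$ have probability at least $r^2/4$. On them $\chi\ge cr^{-2\beta}$ by (8), and $s\le-r^2/16$.
- All other triples with $\tau\le c_1r$ have $\chi s\le0$.
- Accurate triples with $\tau>c_1r$ have $|\tilde u_i|\ge cr^\alpha h\sigma_i$, so $\chi s\le Cr^{-\beta}$.
- The remaining triples have probability at most $r^5$. On them $\chi s\le Cr^{-2\beta}$, because $|Y_i|\ge\varepsilon h|X_i|$.

Since $\beta\ge5$, for small $r_0$ we get
$$\mathbb Q[\chi s]\le-cr^{4-2\beta}+Cr^{-\beta}+Cr^{5-2\beta}\le-1.$$
The right side of (11) is thus at most $-cr^{4\alpha+3}M$.

*Step 4: the left side is nearly nonnegative.* Discard $y(T)$ from $Y(T)$. The function $a\mapsto(a^2+b^2)^{p/2}$ is convex, with derivative bounded in modulus by $p|a|^{p-1}$. By Hölder's inequality and Lemma 5, replacing $\tilde u(T)$ with $u(T)$ therefore costs at most $C\Delta^{1/4}M$ in the lower bound.

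The quantity $\mathbb E\|(u(t),\varepsilon hX(t))\|^p$ is a fixed multiple of $\|X(t)\|^p$, and the multiple is at most $Ch^p$. By Lemma 4 it decreases by at most $C\theta M$ on $[0,T]$. Hence the left side of (11) is at least
$$-C\Delta^{1/4}M\ge-Cr^{4\alpha+10}M.$$
For small $r_0$ this contradicts Step 3. ∎

### C. Summing over frequencies

**Theorem 1 (Counting theorem).** Let $1<p<\infty$, $p\ne2$. There is a constant $C_p$ such that every $A\in\mathbb R^{n\times n}$ that is WIC in a weighted $p$-norm satisfies
$$N_A(\zeta)\le C_p\,n\,\zeta^{1/p_*}\qquad(0<\zeta\le1).$$

*Proof.* We may assume that $p<2$ and $A$ is WIC. Since $N_A\le n$, we may also assume that $\zeta$ is smaller than any required constant.

Let $q=1+\epsilon_0/2$. For $\omega\in q^{\mathbb Z}$, let $k_\omega$ count the modes with damping ratio at most $\zeta$ and modulus in $(\omega/q,\omega]$. If $k_\omega\ge1$, then $A/\omega$ satisfies (4) with $\theta=\zeta$.

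Apply Proposition 1 to $A/\omega$ with
$$T_j=2^{-j}T_0,\qquad r_j=(\zeta T_j^{-p})^{1/K},\qquad 0\le j\le j_*.$$
Here $j_*$ is the last index for which $r_j$ is at most a small constant $r_*\le r_0$. Thus $2^{j_*}\asymp\zeta^{-1/p}$. The $r_j$ grow geometrically, so their sum is at most $Cr_*$.

Choose $r_*$ so that this sum is at most $1/2$ and the exceptional sets together carry at most half the mass of $J$. Let $J_\omega$ be what remains of $J$. Item 4 of Lemma 4 gives
$$k_\omega\le C\sum_{i\in J_\omega}R_i(\omega),\tag{12}$$
where $R_i$ now refers to the unscaled matrix $A$.

For $i\in J_\omega$, the matrix $A/\omega$ has $S_i(T_j)\ge S_i(T_0)/2$ for all $j\le j_*$. Lemma 3 and monotonicity of $R_i$ turn this into
$$R_i(\omega/T_j)\ge c\,2^jR_i(\omega).$$
We use this once with $j=j_*$ and once with a fixed $j$ for which $c2^j\ge2$. For a constant $\Lambda>1$, we obtain
$$R_i(\omega)\le C\zeta^{1/p},\qquad R_i(\Lambda\omega)\ge2R_i(\omega)\qquad(i\in J_\omega).\tag{13}$$

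Fix $i$. Split $q^{\mathbb Z}$ into a bounded number of geometric progressions of ratio at least $\Lambda$. Within each progression, (13) shows that the values $R_i(\omega)$ with $i\in J_\omega$ at least double from one to the next and never exceed $C\zeta^{1/p}$. Therefore
$$\sum_{\omega:\,i\in J_\omega}R_i(\omega)\le C\zeta^{1/p}.$$
Summing (12) over $\omega$ proves the theorem. ∎

### D. Extension to $p\in\{1,\infty\}$

The endpoint case, with $p_*=1$, follows from earlier work. For an $N$-state Markov generator, [4, Eq. (S10)] states that the $k$ smallest damping ratios satisfy
$$\sum_{j\le k}\arcsin\zeta_j\ge\frac{\pi k^2}{2(N-1)}.$$
Suppose that $\mu_\infty(A)\le0$. Write $A=A^0+A^+-A^-$, where $A^0$ is diagonal and $A^\pm$ are the positive and negative off-diagonal parts. The matrix
$$\begin{pmatrix}A^0+A^+&A^-\\A^-&A^0+A^+\end{pmatrix}$$
contains the spectrum of $A$, and it becomes a Markov generator after one absorbing state is added. Hence $N_A(\zeta)\le2n\zeta$. The directed cycle, whose damping ratios are $\sin(\pi j/n)$, attains this order. Transposition handles $p=1$.

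## IV. Lightly Damped by Construction: Circulants

We discretize transport on a circle and add just enough viscosity to make the result contract. Ordinary viscosity has order two and gives damping ratios of order $k/n$. We need viscosity of order $1+p$.

This requires care. Differential operators of order above two do not generate $L^p$ contractions for $p\ne2$ [11], and fractional Laplacians of order above two fail to do so for extreme $p$ [12]. We use a nonlocal kernel and a level-set estimate similar in spirit to those in [13].

Notation in this section is independent of Section III. Put
$$\delta=\tfrac12\min\{p-1,2-p\},\qquad\gamma=p+1+\delta\in(2,3),\qquad q=\gamma/p\in(1,2).$$
Let $\eta$ be the probability density on $\mathbb R$ proportional to $(1+|z|^\delta)^{-p/\delta}$. It is convex and decreasing on $(0,\infty)$. For $\Lambda\ge1$, let $\eta_\Lambda(z)=\eta(z/\Lambda)/\Lambda$.

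**Lemma 6.** Define
$$h(y)=p-1-\frac{\phi(1+y)-\phi(1-y)}{2y},\qquad\Gamma(v)=\int_{\mathbb R}\eta(z)\,h(|z|/v)\,dz.$$
Then $\Gamma(v)\ge c(1+v)^{2-\gamma}$ for $v>0$.

*Proof.* We have $(yh)'=(p-1)(1-\varrho)$, where $\varrho(y)=\frac12(|1+y|^{p-2}+|1-y|^{p-2})$. The function $\varrho$ exceeds $1$ on $(0,1)$ and decreases from $\infty$ to $0$ on $(1,\infty)$. Thus $h$ changes sign exactly once, from negative to positive, at some $y_0$.

Integration by parts and the substitution $s=1/y$ give
$$\int_0^\infty y^{-p}h(y)\,dy=\frac1p\Big[\phi(s)-\frac{\phi(s+1)+\phi(s-1)}2\Big]_0^\infty=0.$$
The function $\ell(z)=z^p\eta(z)$ is proportional to $(1+z^{-\delta})^{-p/\delta}$, so it is strictly increasing. Hence
$$\Gamma(v)=2v^{1-p}\int_0^\infty y^{-p}h(y)\,[\ell(vy)-\ell(vy_0)]\,dy$$
has a nonnegative integrand and is positive. For $v\ge1$, the interval $[2y_0,3y_0]$ contributes at least $cv^{1-p-\delta}=cv^{2-\gamma}$. For $v\le1$, use continuity and $\Gamma(0+)=p-1$. ∎

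Identify $u\in\mathbb R^n$ with its $n$-periodic piecewise linear interpolant. Unlabeled integrals in $x$ are over one period. Assume for now that neighboring entries of $u$ differ, and put
$$g_i=|u_{i+1}-u_i|,\qquad U_i=|u_i|+|u_{i+1}|,\qquad\mathcal E(u)=\sum_ig_i^\gamma U_i^{p-\gamma}.$$

**Lemma 7 (Dissipation).** Uniformly in $n$ and $\Lambda\ge1$,
$$\int\phi(u)'\,(u'-\eta_\Lambda*u')\,dx\ge c\,\mathcal E(u).$$

*Proof.* Since $\eta_\Lambda(z)=\int_0^\infty(s-|z|)_+\,\eta_\Lambda''(s)\,ds$,
$$\int\phi(u)'\,(\eta_\Lambda*u')\,dx=\int\!\!\int_x^\infty\eta_\Lambda''(y-x)\,[\phi(u(y))-\phi(u(x))]\,[u(y)-u(x)]\,dy\,dx.\tag{14}$$
The product of the two differences equals $\iint(\phi'(l)+\phi'(l'))\,dl\,dl'$, taken over levels $l<l'$ between $u(x)$ and $u(y)$.

Fix $l<l'$ and put $D=l'-l$. Call $[a,b]$ a *crossing* if $\{u(a),u(b)\}=\{l,l'\}$ and $l<u<l'$ inside. Every pair $x<y$ that contributes at these levels encloses a crossing. The pairs enclosing $[a,b]$ have total weight $\eta_\Lambda(b-a)$.

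The function $s\mapsto s\,\eta_\Lambda(D/s)$ is convex and increasing. Jensen's inequality therefore gives
$$\eta_\Lambda(b-a)\le\frac1D\int_a^b|u'|\,\eta_\Lambda(D/|u'|)\,dx.$$
Crossings have disjoint interiors. Sum over them modulo the period, integrate over $l\in(u(x)-D,u(x))$, and substitute $D=|u'|z$. This bounds (14) by
$$\int|u'|^2\int_{\mathbb R}\eta_\Lambda(z)\,\frac{\phi(u+|u'|z)-\phi(u-|u'|z)}{2|u'|z}\,dz\,dx.$$
By Lemma 6, the expression in the statement is thus at least
$$\int|u'|^2|u|^{p-2}\,\Gamma\!\Big(\frac{|u|}{\Lambda|u'|}\Big)dx\ge c\int|u'|^\gamma(|u|+|u'|)^{p-\gamma}dx\ge c\,\mathcal E(u).\qquad∎$$

Let $\bar\phi$ be the linear interpolant of the values $\phi(u_i)$, and let $E=\phi(u)-\bar\phi$.

**Lemma 8 (Interpolation error).** For all $z\in\mathbb R$,
$$\int|E(x)|\,|u'(x-z)|\,dx\le C(2+|z|)^{q-1}\mathcal E(u).$$

*Proof.* On $[i,i+1]$ we have $|E|\le Cg_i^2U_i^{p-3}$. This follows from Taylor's formula if $g_i\le U_i/2$, and from $|E|\le2U_i^{p-1}$ otherwise. It suffices to prove, for each integer $m$, that
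$$\sum_ig_i^2U_i^{p-3}g_{i+m}\le C(1+|m|)^{q-1}\mathcal E(u).$$

Put $V_i=U_i^{1/q}$ and $d_i=g_iV_i^{1-q}$. Then $d_i\le V_i$ and $\mathcal E(u)=\|d\|_\gamma^\gamma$. Moreover,
$$|V_{i+1}-V_i|\le|U_{i+1}-U_i|\max\{U_i,U_{i+1}\}^{1/q-1}\le d_i+d_{i+1}.$$
Hence $V_{i+m}\le V_i+2T_i$, where $T_i=\sum_{|j|\le|m|}d_{i+j}$. Using $0<q-1<1$ and $\gamma<3$, we obtain
$$g_i^2U_i^{p-3}g_{i+m}=d_i^2V_i^{\gamma-q-2}d_{i+m}V_{i+m}^{q-1}\le d_{i+m}\big(d_i^{\gamma-1}+2d_i^{\gamma-q}T_i^{q-1}\big).$$
Sum over $i$ and apply Hölder's inequality, with $\|T\|_\gamma\le(2|m|+1)\|d\|_\gamma$. ∎

**Theorem 2 (Matching construction).** Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ such that, for every $n$, some real circulant $A_n$ with $\mu_p(A_n)\le0$ satisfies
$$N_{A_n}(\zeta)\ge\lfloor c_p\,n\,\zeta^{1/p_*}\rfloor\qquad(0<\zeta\le1).$$

*Proof.* We may assume $p<2$. Taking $c_p\le1/4$, we may also assume $n\ge4$. Define a symmetric circulant $H$ by
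$$v^\top Hu=\int v'\,(u'-\eta_\Lambda*u')\,dx.$$
Since $E$ vanishes at the integers, $\int E'u'=0$. Therefore
$$\sum_i\phi(u_i)(Hu)_i=\int\phi(u)'(u'-\eta_\Lambda*u')\,dx-\int E\,(\eta_\Lambda'*u')\,dx.$$
By Lemma 8, the modulus of the last integral is at most
$$C\mathcal E(u)\int_{\mathbb R}|\eta_\Lambda'(z)|(2+|z|)^{q-1}dz\le C\Lambda^{q-2}\mathcal E(u).$$
As $q<2$, Lemma 7 lets us fix $\Lambda=\Lambda(p)$ so that $\sum_i\phi(u_i)(Hu)_i\ge c\,\mathcal E(u)$.

Let $(\partial u)_i=(u_{i+1}-u_{i-1})/2$. Periodicity and Lemma 8 give
$$\sum_i\phi(u_i)(\partial u)_i=\int\bar\phi\,u'\,dx=-\int Eu'\,dx\le C\mathcal E(u).$$
So for a large constant $C_1$, the matrix $A_n=\partial-C_1H$ satisfies $\phi(u)^\top A_nu\le0$. By continuity this holds for all $u$, and $A_n$ is WIC.

Take $\xi=2\pi j/n\in(0,\pi/2]$ and $u_m=e^{\mathrm im\xi}$. Then $|u'|\le\xi$ and
$$|u'(x)-u'(x-z)|\le\xi\min\{2,\xi(1+|z|)\}.$$
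Since $\eta_\Lambda(z)\le C(1+|z|)^{-p}$, the corresponding real eigenvalue of $H$ is $O(\xi^{1+p})$. The eigenvalue of $\partial$ is $\mathrm i\sin\xi$. Thus, for each $1\le j\le n/4$, the matrix $A_n$ has a mode of damping ratio at most $C(j/n)^p$. ∎

**Corollary 1.** Let $1<p<\infty$, $p\ne2$, and $1\le k\le n/2$. Among weighted WIC matrices of size $n$ with at least $k$ modes, the infimum of the $k$-th smallest damping ratio is comparable to $(k/n)^{p_*}$.

*Proof.* Theorem 1 gives the lower bound. Theorem 2 gives the upper bound for $k\le c_pn$. For larger $k$, use any matrix with $k$ modes, shifted left until it is WIC. ∎

## V. Examples: The Cost of Realizing Oscillators

A system that is not weighted WIC may still be contained in a larger system that is. For $F\in\mathbb R^{d\times d}$, let $n_p(F)$ be the least $n$ for which there are a WIC matrix $A\in\mathbb R^{n\times n}$ and an injective real matrix $W$ with $AW=WF$. This relation is the standard certificate for the Lyapunov function $\|Wx\|_p$ [7].

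**Corollary 2.** Let $1<p<\infty$, $p\ne2$. Let $F$ be diagonalizable and Hurwitz, with $k\ge1$ modes of damping ratios $\zeta_1\le\dots\le\zeta_k$. Then
$$\max\Big\{d,\ c\max_j j\,\zeta_j^{-1/p_*}\Big\}\le n_p(F)\le d+C\sum_j\zeta_j^{-1/p_*}.$$
The two bounds differ by a factor of at most $C(1+\log k)$.

*Proof.* The spectrum of $A$ contains that of $F$ with multiplicity, so Theorem 1 gives the lower bound.

For a mode $\lambda$ of damping ratio $\zeta$, Theorem 2 supplies a WIC matrix $A_n$ of size $O(\zeta^{-1/p_*})$ with a mode of damping ratio at most $\zeta$. For suitable $a>0$ and $b\ge0$, the WIC matrix $aA_n-bI$ has eigenvalue $\lambda$. Take the direct sum of these matrices and one scalar block for each real eigenvalue. The last assertion follows by summing the harmonic series. ∎

### A. Uniform damping

For $k$ decoupled oscillators with common damping ratio $\zeta\in(0,1)$, we get $n_p(F)\asymp k\zeta^{-1/p_*}$, whatever their frequencies. Sharing states among the oscillators saves at most a constant factor.

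### B. Damping proportional to the mode number

For $k$ decoupled oscillators with $\zeta_j=j\epsilon<1$, as in a truncated string with Kelvin–Voigt damping, the bounds again match because $p_*>1$. They give $n_p(F)\asymp k^{1-1/p_*}\epsilon^{-1/p_*}$.

## VI. Discussion: What Can a Contracting Model Represent?

### A. Nonlinear models

Theorem 1 applies at every state to the Jacobian of a $C^1$ weighted WIC vector field. The fraction of lightly damped modes is therefore bounded independently of dimension and architecture.

A smooth change of representation does not avoid the bound. Suppose that a $C^1$ system $\dot x=f(x)$ has an equilibrium $x_*$. Suppose also that a $C^1$ immersion $\Phi$ carries its nearby trajectories to those of a $C^1$ weighted WIC field $g$ on $\mathbb R^n$. Linearizing $g(\Phi(x))=D\Phi(x)f(x)$ gives
$$Dg(\Phi(x_*))\,D\Phi(x_*)=D\Phi(x_*)\,Df(x_*).$$
Hence $n\ge c\,N_{Df(x_*)}(\zeta)\,\zeta^{-1/p_*}$ for every $\zeta\in(0,1]$.

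### B. Limitations

The theorems determine orders of magnitude. They do not give an if-and-only-if test for a particular spectrum. The constant $C_p$ must diverge as $p\to2$, since the damping needed by a planar rotation then tends to zero. The realization bounds concern exact embedding, and they make no claim about approximation over a finite horizon.

## VII. Conclusion

For $1<p<\infty$ and $p\ne2$, contraction in a weighted $p$-norm forces the $k$-th damping ratio of an $n$-state system to be at least of order $(k/n)^{p_*}$, and this order is attained. This answers the question of [1] up to constants, in every dimension and for all modes together. The best constants remain open here, as does the order of $n_p(F)$ for an arbitrary prescribed spectrum.
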